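\documentclass[letterpaper,10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\def\br{\mathbb R}
\def\sa{\mathcal A}
\def\sg{\mathcal G}
\def\Ln{L_{\text{\normalfont nrm}}}
\def\Lnt{\tilde{L}_{\text{\normalfont nrm}}}
\newcommand{\eqdef}{\overset{\text{\normalfont\tiny def}}{=}}
\newcommand{\why}[1]{{\color{gray}(\text{#1})}}

\begin{document}

\title{\LARGE\bf A Short Proof of the Universe Size Guarantee\\
for Multi-View Data Association}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Before observations from several views can be fused, one has to know how
many distinct items they contain. The CLEAR algorithm of Fathian et al.\
estimates this number by counting the eigenvalues of a normalized Laplacian
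that lie below $0.5$. The count is known to be exact when the noise preserves
degrees and each vertex has fewer errors than half the size of the smallest
cluster. The existing proof combines the spectra of complete graphs, Weyl's
inequality, and an operator norm estimate based on Gershgorin's theorem. This
note gives a proof that needs none of them. It reads off the sign of one
quadratic form, using only $2|st|\le s^2+t^2$ and a dimension count. The same
argument shows that a vertex need only be compared with its own cluster, and
that the assumption on degrees can be dropped.
\end{abstract}

\section{Introduction}

In multi-view data association, noisy matches between pairs of views are used
to decide which observations come from the same item. Correct matches form a
disjoint union of cliques, one for each item \cite{Tron2017}. The number of
cliques, called the \emph{size of universe}, is needed by many matching
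algorithms and is seldom known beforehand.

Fathian, Khosoussi, Tian, Lusk, and How \cite{Fathian2019} estimate this number
by thresholding a spectrum, as one step of their CLEAR algorithm. Their main
guarantee is that the estimate is exact under bounded noise.\footnote{This is
Proposition~3 of \cite{Fathian2019}. The list of contributions in that paper
refers to it as Proposition~2.} They prove it by locating every eigenvalue of
the noiseless matrix and then bounding how far the noise can move each one.

The estimator, however, asks only on which side of the threshold an eigenvalue
falls. This is a question about signs, and signs survive when the normalization
is cleared. Once it is cleared, the guarantee follows from one elementary
inequality.

\subsection{Related Work}

Earlier work bearing on this note falls into three groups: (i)~estimates of the
universe size; (ii)~spectral graph partitioning; and (iii)~classical matrix
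analysis.

In the first group, Chen, Guibas, and Huang \cite{Chen2014} look for the largest
eigengap of a trimmed association matrix, and prove that this succeeds with high
probability in a random model. The closest work to ours is \cite{Fathian2019},
from which we take the estimator, the noise model, and the notation. Its proof
is the only earlier proof of the guarantee that we know of. It has three stages.
The noiseless spectrum is assembled from those of complete graphs (Lemma~1
there). Weyl's inequality transfers the count to any perturbation of norm below
$0.5$ (Lemma~2 there). Finally, submultiplicativity and Gershgorin's theorem
bound the norm of the actual perturbation.

In the second group, testing a Laplacian on vectors that are constant on each
cluster is the standard way to prove the easy half of the higher-order Cheeger
inequality \cite{Lee2011,Louis2011}. Our argument against undercounting is an
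instance of that idea. Boedihardjo, Deng, and Strohmer \cite{Boedihardjo2020}
bound the weight leaving a cluster at each vertex for a different purpose,
namely to certify a minimum ratio cut.

From the third group we borrow two ideas, both found in \cite{Horn2012}. Our
dimension count is the usual proof of Sylvester's law of inertia, and it also
underlies the min--max principle and Weyl's inequality. Our bound on the noise
is the usual proof that a symmetric diagonally dominant matrix is definite.
Neither idea is new, and both are written out in full.

\subsection{Our Contributions}

\begin{enumerate}
\item We give a short, self-contained proof of the guarantee of
\cite{Fathian2019}, with the same constant (Proposition~\ref{prop:main}). It
computes no spectrum and uses no matrix norm or perturbation theorem. Its only
prerequisite beyond dimension counting is that a real symmetric matrix has an
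orthonormal eigenbasis.

\item At no extra cost, the proof replaces the smallest cluster size by the size
of each vertex's own cluster. Example~\ref{ex:swap} shows that the constant
cannot be improved.

\item Two further lines cover noise that changes degrees, such as missing
matches (Proposition~\ref{prop:general}).
\end{enumerate}

\subsection*{Outline}
Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and describe
the estimator. Section~\ref{sec:example} works through an example. The results
are stated and discussed in Section~\ref{sec:theory}, and the Appendix contains
their complete proofs.

\section{Notation and Definitions}\label{sec:notation}

Graphs are undirected, have no loops, and share the vertices $v_1,\dots,v_l$,
one for each observation. For a graph with adjacency matrix $A$ and degree
matrix $D$, put $P\eqdef A+I$ and $C\eqdef D+I$. The diagonal entries $c_i\ge1$
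of $C$ are the row sums of $P$. The normalized Laplacian of \cite{Fathian2019}
is
\begin{equation}\label{eq:L}
\Ln\eqdef C^{-\frac12}(D-A)\,C^{-\frac12}=I-C^{-\frac12}P\,C^{-\frac12}.
\end{equation}

A \emph{cluster graph} is a disjoint union of cliques $\sa_1,\dots,\sa_m$,
called clusters. In such a graph, $c_i$ is the size of the cluster containing
$v_i$, and $(Px)_i$ is the sum of $x\in\br^l$ over that cluster. Therefore
\begin{subequations}\label{eq:two}
\begin{align}
Px&=0  &&\text{if $x$ sums to zero on each cluster,}\label{eq:zero}\\
Px&=Cx &&\text{if $x$ is constant on each cluster.}\label{eq:const}
\end{align}
\end{subequations}

\section{Problem Formulation}\label{sec:problem}

The ground truth is a cluster graph $\sg$ with $m$ clusters, and the input is a
graph $\tilde\sg$ on the same vertices. A tilde marks the quantities that belong
to the input. The noise, and the number of errors at $v_i$, are
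\begin{equation}
E\eqdef\tilde A-A=\tilde P-P,\qquad e_i\eqdef\sum_{j=1}^l|(E)_{ij}|.
\end{equation}
We write $e_{\max}\eqdef\max_i e_i$ and $c_{\min}\eqdef\min_i c_i$. The noise
\emph{preserves degrees} if $\tilde C=C$.

Let $\lambda_1\le\dots\le\lambda_l$ be the eigenvalues of $\Lnt$. The estimate
under study is
\begin{equation}\label{eq:m}
\tilde m\eqdef\big|\{k:\lambda_k<0.5\}\big|.
\end{equation}

\begin{problem}
Find conditions on the errors at each vertex that force $\tilde m=m$.
\end{problem}

CLEAR reports the larger of $\tilde m$ and the greatest number of items in a
single view. No view holds more than $m$ items, so the reported value is correct
whenever $\tilde m=m$.

\section{Numerical Example}\label{sec:example}

The following example shows the estimate on both sides of its breaking point.

\begin{example}\label{ex:swap}
Two items are each seen in $n$ views, where $n\ge4$ is even. All matches are
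correct, except that the items are swapped between views 1 and 2, between views
3 and 4, and so on. Each vertex loses one edge and gains one. Hence $m=2$,
$\tilde C=C=nI$, and $e_i=2$ for all $i$.

Let $J$ be the $n\times n$ all-ones matrix, and let $H$ be the permutation
matrix that exchanges the paired views. Listing the vertices item by item gives
\[
\tilde P=\begin{bmatrix}J-H&H\\ H&J-H\end{bmatrix}.
\]
This matrix acts as $J$ on vectors $(z,z)$ and as $J-2H$ on vectors $(z,-z)$.
The matrix $H$ fixes the all-ones vector and has eigenvalues $\pm1$, each with
multiplicity $n/2$. So $\Lnt=I-\tilde P/n$ has eigenvalues
\[
0,\qquad \tfrac2n,\qquad 1-\tfrac2n,\qquad 1,\qquad 1+\tfrac2n,
\]
with multiplicities $1$, $1$, $\frac n2$, $n-1$, and $\frac n2-1$. For $n\ge6$
we have $e_i<0.5\,c_i$ and $\tilde m=2$. For $n=4$ we have $e_i=0.5\,c_i$ and
$\tilde m=1$.
\end{example}

\section{Theoretical Justifications}\label{sec:theory}

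This section states the results and explains why they hold. Their proofs are
collected in the Appendix.

\subsection{Reformulation}

Define the quadratic form
\begin{equation}\label{eq:q}
q(x)\eqdef x^\top(\tilde C-2\tilde P)\,x .
\end{equation}
By \eqref{eq:L}, its matrix equals
$\tilde C^{\frac12}(2\Lnt-I)\,\tilde C^{\frac12}$. Thus $\tilde m$ is the number
of negative squares in $q$. The advantage of $q$ is that the graph enters it
linearly, with no normalization left to perturb.

\subsection{Noise That Preserves Degrees}

\begin{prop}\label{prop:main}
Let $\tilde C=C$. If $e_i<0.5\,c_i$ for every $i$, then $\tilde m=m$. In
particular, $\tilde m=m$ whenever $e_{\max}<0.5\,c_{\min}$.
\end{prop}

The last sentence is the guarantee of \cite{Fathian2019}. To see why it holds,
note that without noise \eqref{eq:two} gives $q(x)=x^\top Cx$ on vectors that
sum to zero on each cluster, and $q(x)=-x^\top Cx$ on vectors that are constant
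on each cluster. These spaces have dimensions $l-m$ and $m$. The noise changes
$q(x)$ by less than $x^\top Cx$, so it reverses neither sign, and $q$ keeps
exactly $m$ negative squares.

The case $n=4$ of Example~\ref{ex:swap} shows that the inequalities in
Proposition~\ref{prop:main} must be strict. In particular, no larger constant
can replace $0.5$.

\begin{remark}
The vertex-wise hypothesis is weaker than the global one. One item seen in only
one view makes $c_{\min}=1$, and then $e_{\max}<0.5\,c_{\min}$ allows no error
anywhere. Proposition~\ref{prop:main} still allows errors in the large clusters.
\end{remark}

\begin{remark}
For nonsymmetric input, CLEAR uses the symmetric part of $\Lnt$, which leaves
$q$ unchanged. Proposition~\ref{prop:main} and its proof remain valid if $e_i$
is taken to be $\frac12\sum_j\big(|(E)_{ij}|+|(E)_{ji}|\big)$.
\end{remark}

\subsection{Noise That Changes Degrees}

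Matches can be lost without being replaced, as happens in the forest experiment
of \cite{Fathian2019}. In that case $\Ln$ and $\Lnt$ carry different
normalizations, and the norm estimate in \cite{Fathian2019} no longer applies.
Our proof never compares these two matrices, so it carries over.

Let $a_i$ be the number of spurious edges at $v_i$, and let $b_i$ be the number
of missing ones. Then
\begin{equation}\label{eq:ab}
e_i=a_i+b_i,\qquad \tilde c_i=c_i+a_i-b_i .
\end{equation}

\begin{prop}\label{prop:general}
For any input graph $\tilde\sg$, the following hold.
\begin{enumerate}
\item[(i)] If $a_i+3b_i\le c_i$ for every $i$, then $\tilde m\le m$.
\item[(ii)] If $3a_i+b_i<c_i$ for every $i$, then $\tilde m\ge m$.
\end{enumerate}
\end{prop}

When degrees are preserved, $a_i=b_i=e_i/2$, and the two conditions together
reduce to $e_i<0.5\,c_i$. When there are no spurious edges, they show that the
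estimate is exact as long as each vertex misses at most $c_i/3$ of its matches.

\section{Conclusion}

The universe size estimate of CLEAR counts the negative squares of the form
$x^\top(\tilde C-2\tilde P)x$. Checking the sign of this form on two subspaces
proves the guarantee of \cite{Fathian2019} directly. The same check gives a
vertex-wise condition and covers missing and spurious matches in unequal
numbers.

\begin{thebibliography}{9}

\bibitem{Tron2017}
R.~Tron, X.~Zhou, C.~Esteves, and K.~Daniilidis, ``Fast multi-image matching via
density-based clustering,'' in \emph{Proc. IEEE Int. Conf. Computer Vision},
2017.

\bibitem{Fathian2019}
K.~Fathian, K.~Khosoussi, Y.~Tian, P.~Lusk, and J.~P.~How, ``CLEAR: A consistent
lifting, embedding, and alignment rectification algorithm for multi-view data
association,'' arXiv:1902.02256, 2019.

\bibitem{Chen2014}
Y.~Chen, L.~J.~Guibas, and Q.-X.~Huang, ``Near-optimal joint object matching via
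convex relaxation,'' arXiv:1402.1473, 2014.

\bibitem{Lee2011}
J.~R.~Lee, S.~Oveis Gharan, and L.~Trevisan, ``Multi-way spectral partitioning
and higher-order Cheeger inequalities,'' arXiv:1111.1055, 2011.

\bibitem{Louis2011}
A.~Louis, P.~Raghavendra, P.~Tetali, and S.~Vempala, ``Many sparse cuts via
higher eigenvalues,'' arXiv:1111.0965, 2011.

\bibitem{Boedihardjo2020}
M.~Boedihardjo, S.~Deng, and T.~Strohmer, ``A performance guarantee for spectral
clustering,'' arXiv:2007.05627, 2020.

\bibitem{Horn2012}
R.~A.~Horn and C.~R.~Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge
University Press, 2012.

\end{thebibliography}

\onecolumn
\appendix

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:main}}]
For every $x\ne0$,
\begin{subequations}\label{eq:noise}
\begin{align}
2\,|x^\top Ex|
&\le\sum_{i,j}|(E)_{ij}|\,(x_i^2+x_j^2)=2\sum_i e_i\,x_i^2
&&\why{$2|st|\le s^2+t^2$, and $E$ is symmetric}\label{eq:amgm}\\
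&<x^\top Cx .
&&\why{$2e_i<c_i$}
\end{align}
\end{subequations}
Let $u_1,\dots,u_l$ be orthonormal eigenvectors of $\Lnt$ for
$\lambda_1,\dots,\lambda_l$, and let $t_1,\dots,t_l$ be the coordinates of
$\tilde C^{\frac12}x$ in this basis. By \eqref{eq:L} and \eqref{eq:q},
\begin{equation}\label{eq:squares}
q(x)=x^\top\tilde Cx-2x^\top Px-2x^\top Ex=\sum_{k=1}^l(2\lambda_k-1)\,t_k^2 ,
\end{equation}
where the coefficient $2\lambda_k-1$ is negative exactly when $k\le\tilde m$.

Suppose $\tilde m>m$. The vectors with $t_k=0$ for all $k>\tilde m$ form a space
of dimension $\tilde m$, so a nonzero one has all $m$ cluster sums equal to
zero. For this vector, \eqref{eq:squares} gives $q(x)<0$. But $Px=0$ and
$\tilde C=C$, so $q(x)=x^\top Cx-2x^\top Ex>0$ by \eqref{eq:noise}, a
contradiction.

Suppose $\tilde m<m$. The vectors that are constant on each cluster form a space
of dimension $m$, so a nonzero one has $t_k=0$ for all $k\le\tilde m$. For this
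vector, \eqref{eq:squares} gives $q(x)\ge0$. But $Px=Cx$ and $\tilde C=C$, so
$q(x)=-x^\top Cx-2x^\top Ex<0$ by \eqref{eq:noise}, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:general}}]
In the preceding proof, \eqref{eq:amgm}, \eqref{eq:squares}, and the choice of
the two vectors use no assumption on the noise. Hence $\tilde m>m$ yields
$x\neq0$ with $Px=0$ and $q(x)<0$, while $\tilde m<m$ yields $x\neq0$ with
$Px=Cx$ and $q(x)\ge0$. By \eqref{eq:amgm}, \eqref{eq:squares}, and
\eqref{eq:ab}, these vectors satisfy, respectively,
\begin{align*}
q(x)&\ge\sum_i(\tilde c_i-2e_i)\,x_i^2=\sum_i(c_i-a_i-3b_i)\,x_i^2\ge0,
&&\why{$Px=0$, hypothesis of (i)}\\
q(x)&\le\sum_i(\tilde c_i-2c_i+2e_i)\,x_i^2=\sum_i(3a_i+b_i-c_i)\,x_i^2<0.
&&\why{$Px=Cx$, hypothesis of (ii)}
\end{align*}
The first line rules out $\tilde m>m$, and the second rules out $\tilde m<m$.
\end{proof}

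\end{document}
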